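# A Sharp Identifiability Threshold for the Mixture Gromov-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture Gromov-Wasserstein distance $MGW_2$ compares Gaussian mixture models (GMMs) through their weights and the Wasserstein distances between their components. It cannot detect a rigid motion of the means, nor an independent rotation of all the covariance matrices. We determine when these are the only things it misses. In dimension $d\ge4$, a generic mixture with $K$ components is determined by $MGW_2$ up to these two operations if and only if $K\ge d(d+3)$. In dimension three the threshold is $19$, and in dimensions one and two no number of components suffices. For $d\ge3$ we compute the exact rank of the map sending $K$ Gaussians to their pairwise distances, and we show that recovery is locally Lipschitz from the threshold on. The proofs combine the monodromy of the matrix square root with the global rigidity theory of graphs.

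## 1 Introduction

A finite Gaussian mixture can be viewed as a discrete measure on the space of Gaussian distributions. Optimal transport between such measures gives the distance $MW_2$ of Chen et al. (2018) and Delon and Desolneux (2020). Salmona, Delon and Desolneux (2023) replaced the transport problem by the Gromov-Wasserstein problem of Mémoli (2011). The resulting distance $MGW_2$ is cheap to evaluate and invariant under isometries of $\mathbb R^d$. A partial version was introduced by Yachimura and Zou (2026).

These works describe the zero set abstractly: two mixtures are at distance zero when their weighted sets of components are isometric for $W_2$. Salmona et al. observe that such an isometry need not come from the ground space. They give a one-dimensional example and refer to Kloeckner (2010), who showed that rotating every measure about its own barycenter preserves $W_2$. For mixtures, this rotates the covariances and leaves the means in place. It is then natural to ask *whether $MGW_2$ loses anything else*. For a Euclidean point cloud, the pairwise distances determine the points up to congruence, however few they are. For Gaussians, the answer depends on their number.

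The closest results are of two kinds. The first concerns maps defined on a whole space, such as Kloeckner's classification or the theorem of Molnár (2001) on maps preserving quantum fidelity. These do not apply to an isometry between two finite sets. The fidelities attainable by three states were described by Fannes and Vanpeteghem (2004). The second kind is generic global rigidity. The Euclidean theory is due to Connelly (2005) and Gortler et al. (2010). It has been extended to polynomial measurements (Cruickshank et al., 2023; Sugiyama and Tanigawa, 2024), and frameworks on Riemannian manifolds are studied by Adrian-Himmelmann (2026). Outside Euclidean space even complete graphs can fail to be rigid, and each geometry needs its own analysis. We know of no such analysis for the Wasserstein distance between Gaussians, whose square is not a polynomial.

**Contributions of the paper.** In Section 3.1 we show that, for $d\ge3$, the pairwise distances between $K$ Gaussians are generically as independent as the symmetries allow. In Section 3.2 we find the exact number of components from which $MGW_2$ identifies generic mixtures, in every dimension. In Section 3.3 we derive a stability estimate involving the embedded distance $MEW_2$ of Salmona et al. The main text gives sketches, and complete proofs are in the appendix.

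## Notation

- $\mathbb S^d$, $\mathbb S^d_+$ and $\mathbb S^d_{++}$ are the symmetric, positive semi-definite and positive definite $d\times d$ matrices. We set $\langle A,A'\rangle=\operatorname{tr}(AA')$ and $[T,A]=TA-AT$.
- $b=d(d+1)/2$, $c=d(d-1)/2$ and $D=b+d$. Thus $b+c=d^2$ and $2D=d(d+3)$. For $K$ components, $r=KD-d^2$.
- A *configuration* is a point $z=(m,\Sigma)$ of $\mathcal C=(\mathbb R^d\times\mathbb S^d_+)^K$.
- $e=ij$ denotes a pair of distinct indices, that is, an edge of the complete graph on $\{1,\dots,K\}$.
- A property is *generic* if it holds outside a nowhere dense semialgebraic set. Such a set is Lebesgue-null.

## 2 Background: mixture distances and rigidity of graphs

### 2.1 The mixture Gromov-Wasserstein distance

Let $\mu=\sum_ia_i\mu_i$ and $\nu=\sum_ja'_j\nu_j$ be finite GMMs, each with positive weights and pairwise distinct components. With $\omega$ ranging over the couplings of $a$ and $a'$,
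$$MW_2^2(\mu,\nu)=\min_\omega\sum_{i,j}W_2^2(\mu_i,\nu_j)\,\omega_{ij},\qquad MGW_2^2(\mu,\nu)=\min_\omega\sum_{i,j,k,l}|W_2^2(\mu_i,\mu_k)-W_2^2(\nu_j,\nu_l)|^2\omega_{ij}\omega_{kl}.$$
For mixtures on the same space, $MEW_2(\mu,\nu)$ is the infimum of $MW_2(\mu,\phi_\#\nu)$ over Euclidean isometries $\phi$. We have $MGW_2(\mu,\nu)=0$ exactly when some bijection between the components preserves the weights and $W_2$ (Salmona et al., 2023, Section 3.1).

We therefore study the map $\Phi:\mathcal C\to\mathbb R^{\binom K2}$ given by
$$\Phi_{ij}(z)=W_2^2\big(\mathrm N(m_i,\Sigma_i),\mathrm N(m_j,\Sigma_j)\big)=E_{ij}(m)+B_{ij}(\Sigma),$$
where $E_{ij}(m)=\|m_i-m_j\|^2$, $B_{ij}(\Sigma)=B(\Sigma_i,\Sigma_j)$ and
$$B(x,y)=\operatorname{tr}x+\operatorname{tr}y-2\operatorname{tr}(x^{1/2}yx^{1/2})^{1/2}.$$
This map is semialgebraic, and analytic where the covariances are nonsingular. It is invariant under the $d^2$-dimensional group $\mathcal G$ of transformations
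$$(m_i,\Sigma_i)\mapsto(Pm_i+t,\ Q\Sigma_iQ^T),\qquad P,Q\in\mathbb O(\mathbb R^d),\ t\in\mathbb R^d.$$
Euclidean isometries correspond to $P=Q$. We write $g\mu$ for the mixture obtained by applying $g\in\mathcal G$ to each component.

We use standard facts on semialgebraic sets (Bochnak et al., 1998): dimension theory, semialgebraic choice, and the generic analyticity of semialgebraic maps. An analytic semialgebraic map is called *Nash*. Its coordinates are algebraic functions.

### 2.2 Rigidity of graphs in $\mathbb R^d$

Let $G$ be a graph on $K\ge d+1$ vertices and let $E_G=(E_e)_{e\in G}$. The graph is *rigid* if $dE_G$ has generic rank $Kd-b$. It is *globally rigid* if $E_G(m)$ determines a generic $m$ up to congruence.

A *stress* of a matrix whose rows are indexed by edges is a vector $\xi$ in its left kernel. Its *stress matrix* $\Omega(\xi)$ is the graph Laplacian with edge weights $\xi$. A stress of $dE_G(m)$ has the constant vector and the $d$ coordinate vectors of $m$ in the kernel of $\Omega(\xi)$.

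To *split* an edge is to delete it and add a new vertex with $d+1$ neighbors, among them both endpoints. We use three known facts.

- **(R1)** Rigidity is preserved by adding a vertex of degree $d$ and by splitting an edge (Tay and Whiteley, 1985).
- **(R2)** On at least $d+2$ vertices, global rigidity is preserved by adding a vertex of degree $d+1$ and by splitting an edge (Connelly, 2005; Gortler et al., 2010).
- **(R3)** A globally rigid graph on $K\ge d+2$ vertices is rigid, and for generic $m$ the matrix $dE_G(m)$ has a stress with $\operatorname{rank}\Omega(\xi)=K-d-1$ (Gortler et al., 2010).

## 3 Identifiability of Gaussian mixtures by $MGW_2$

**Definition 1.** A finite GMM $\mu$ on $\mathbb R^d$ is *determined* if every finite GMM $\nu$ on $\mathbb R^d$ with $MGW_2(\mu,\nu)=0$ equals $g\mu$ for some $g\in\mathcal G$.

The mixture $\nu$ is not assumed generic and may have degenerate components. In particular, mixtures on lower-dimensional spaces are covered.

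### 3.1 Relations between pairwise distances

**Theorem 2.** *Let $d\ge3$ and $K\ge2$. The generic rank of $d\Phi$ is*
$$\min\Big\{\binom K2,\ KD-d^2\Big\}.$$

*Sketch of proof.* The distance $\Phi_{ij}$ involves the square roots of the eigenvalues of $\Sigma_i\Sigma_j$. Analytic continuation can change the signs of any two of them without affecting the other pairs. Hence a single dependence among the distances forces every infinitesimal motion preserving them to preserve all these eigenvalues. Such a motion comes from $\mathcal G$. See Appendix B.1. ∎

So the squared distances between $K$ Gaussians satisfy a nontrivial polynomial identity exactly when $K\ge K_d$, where
$$K_3=19,\qquad K_d=d(d+3)\quad(d\ge4).$$
For points in $\mathbb R^d$ the corresponding number is $d+2$, and the identity is the vanishing of the Cayley-Menger determinant.

### 3.2 The threshold

A rank computation gives only local uniqueness. Global uniqueness rests on the following statement.

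**Proposition 3.** *Let $d\ge3$ and $K\ge K_d$. For generic $z$, the matrix $d\Phi(z)$ has a stress $\xi$ with $\operatorname{rank}\Omega(\xi)=K-d-1$.*

*Sketch of proof.* We choose edge-disjoint graphs $G$ and $H$, with $G$ globally rigid in $\mathbb R^d$. We change two signs on each edge of $H$ and let all covariances tend to the identity. In the limit, the edges of $G$ see only the means, while those of $H$ fix the covariances. A Euclidean stress of $G$ then gives the result. See Appendix B.2. ∎

**Theorem 4.** *Let $\mu=\sum_{i=1}^Ka_i\mathrm N(m_i,\Sigma_i)$ be a mixture on $\mathbb R^d$ with configuration $z$.*

1. *If $d\ge3$ and $K\ge K_d$, then for generic $z$ and all positive weights, $\mu$ is determined.*
2. *If $d\ge3$ and $K<d(d+3)$, then for generic $z$ and all positive weights, the mixtures at $MGW_2$ distance zero from $\mu$ form uncountably many $\mathcal G$-orbits.*
3. *If $d=3$ and $K=18$, there is a nonempty open set of configurations for which $\mu$ is not determined whenever the weights are pairwise distinct.*
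4. *If $d\le2$, the conclusion of (2) holds for every $K$.*

*Sketch of proof.* For (1), two generic configurations with the same distances have the same stresses. By Proposition 3 their means are affine images of each other, which is the argument of Connelly (2005). Varying the means then separates $E$ from $B$. For the covariances alone, one component can be deleted without losing local uniqueness. We exploit this in the spirit of Tanigawa (2015) and Massarenti and Mella (2024), and conclude by monodromy. Point (2) is a dimension count. For (3), we find a regular point of $\Phi$ at which two components can be exchanged without changing any distance. Point (4) comes from additional local isometries. See Appendices B.3 and B.4. ∎

### 3.3 Stability and link with $MEW_2$

Let $\nu^Q$ be the mixture obtained from $\nu$ by conjugating every covariance by $Q$ and keeping the means.

**Corollary 5.** *Let $d\ge3$ and $K\ge K_d$, and let $\mu$ have a generic configuration and positive weights. There are $C,\eta>0$ such that every GMM $\nu$ on $\mathbb R^d$ with at most $K$ components and $MGW_2(\mu,\nu)\le\eta$ satisfies*
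$$\inf_{Q\in\mathbb O(\mathbb R^d)}MEW_2(\mu,\nu^Q)\le C\,MGW_2(\mu,\nu).$$

*Sketch of proof.* Near a generic value, $\Phi$ has a Lipschitz inverse modulo $\mathcal G$, and an optimal coupling is nearly diagonal. See Appendix B.5. ∎

### 3.4 Consequences for the choice of $K$

For $d\ge3$ and $2\le K<d(d+3)$, Theorem 2 shows that at least $KD-d^2-\binom K2$ parameters are invisible to $MGW_2$, in addition to $\mathcal G$. Salmona et al. match shapes in $\mathbb R^3$ with $K=10$, $20$ and $50$. The first choice leaves $36$ invisible parameters, while the other two are above the threshold. Their hyperspectral experiment has $d=K=15$. There the count is $1695$, and the threshold is $270$ components.

## 4 Conclusion and perspectives

For $d\ge3$ and $K\ge K_d$, the distance $MGW_2$ generically loses only the pose of the mixture and the orientation of its covariances relative to its means. With fewer components it loses more.

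Our statements are generic, and the constants in Corollary 5 depend on $\mu$. We have not decided whether some open set of mixtures is determined when $(d,K)=(3,18)$. We have also not described the mixtures on higher-dimensional spaces that lie at distance zero from $\mu$. Further ambiguities occur there, since $\Sigma\mapsto\Sigma\oplus\Lambda$ preserves $B$ for every fixed $\Lambda$.

## Organization of the supplementary

Appendix A contains five technical lemmas, and Appendix B proves the results of Section 3. We assume $d\ge3$, except in the proof of Theorem 4(4).

## A Technical lemmas

### A.1 Changing the signs of square roots

For $e=ij$, let $s_{e,1}>\dots>s_{e,d}>0$ be the square roots of the eigenvalues of $\Sigma_i\Sigma_j$, so that
$$B_e=\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_j-2\sum_ks_{e,k}.$$
For $A\in(\mathbb S^d)^K$, let $\lambda_{e,1}>\dots>\lambda_{e,d}$ be the eigenvalues of $A_i+A_j$, and set $\ell_e=\lambda_{e,1}+\lambda_{e,2}$. Repeated eigenvalues occur in real codimension two. Hence both families are analytic on connected dense open sets.

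Let $\Sigma_i=\mathrm{Id}+\varepsilon A_i$ with $\varepsilon\downarrow0$. Then $\Sigma_i\Sigma_j=\mathrm{Id}+\varepsilon(A_i+A_j+\varepsilon A_iA_j)$, and $B$ is minimal on the diagonal. Therefore
$$s_{e,k}=1+\tfrac\varepsilon2\lambda_{e,k}+O(\varepsilon^2),\qquad ds_{e,k}\to\tfrac12d\lambda_{e,k},\qquad B_e=O(\varepsilon^2),\qquad dB_e\to0,\tag{1}$$
where $ds$ and $dB$ are taken with respect to $\Sigma$.

**Lemma A1.** *Fix $e=ij$ and a generic base point. Let $\mathcal F$ be a finite family of germs of algebraic functions, each of which is some $s_{f,k}$ with $f\ne e$ or depends on a single $\Sigma_l$. Any change of an even number of signs among the $s_{e,k}$ is realized by continuation along a loop of tuples of complex symmetric matrices that fixes $\mathcal F$. Likewise, any permutation of the $\lambda_{e,k}$ is realized by a loop fixing all $\lambda_{f,k}$ with $f\neq e$.*

*Proof.* Let $\Delta_f$ be the complex discriminant hypersurface of the product associated with $f$. The germs of $\mathcal F$ continue along every path outside a hypersurface $Z$. We take $Z$ to be the union of the $\Delta_f$ with $f\ne e$ and of hypersurfaces depending on one matrix each, including $\det\Sigma_l=0$.

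Loops avoiding $Z\cup\Delta_e$ act on the roots $\pm s_{e,k}$ by signed permutations, and all signed permutations occur. Indeed, move to $\Sigma_j=\mathrm{Id}$ and $\Sigma_i=\operatorname{diag}(s_k^2)$. Join $(s_k)$ to any signed permutation of itself through vectors with distinct nonzero squares. Restore $\Sigma_i$ by conjugating along a path of rotations. A small perturbation of this loop avoids $Z$.

The loops that are contractible in the complement of $Z$ form a normal subgroup, and they fix $\mathcal F$. To find one acting as a transposition, set
$$M(t)=\begin{pmatrix}2&t\\t&0\end{pmatrix}\oplus\operatorname{diag}(2,\dots,d-1),\qquad\Sigma_i=hM(t)h^T,\qquad\Sigma_j=(hh^T)^{-1}.$$
Then $\Sigma_i\Sigma_j$ is similar to $M(t)$. Its eigenvalues $1\pm\sqrt{1+t^2}$ are exchanged when $t$ circles $t_0=\sqrt{-1}$.

At $t_0$, each of $\Sigma_i,\Sigma_j$ ranges over all invertible symmetric matrices as $h$ varies. Moreover, an invertible symmetric matrix times a generic symmetric matrix has simple spectrum. So for generic $h$ and generic remaining matrices, the point at $t_0$ lies outside $Z$. A small circle around it is the required loop.

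The conjugates of a transposition include both $s_k\leftrightarrow s_l$ and $s_k\leftrightarrow-s_l$. Their product changes the signs of $s_k$ and $s_l$. This proves the first claim. The second follows in the same way, with $A_j=0$, $A_i=M(t)$ and the symmetric group in place of the signed permutations. ∎

Together with the identity theorem, this gives the following principle.

**(P)** *A polynomial relation among the entries of $\Sigma$, the $s_{e,k}$ and their first derivatives that holds on an open set holds wherever they are defined. It remains true after an even number of sign changes on each edge. The same holds for the $\lambda_{e,k}$, with a permutation on each edge.*

### A.2 Motions preserving all spectra

**Lemma A2.** *Let $K\ge2b$. For generic $A$, the common kernel of all the $d\lambda_{e,k}$ is the $c$-dimensional space $\{([T,A_i])_i:T^T=-T\}$. The same holds for the $ds_{e,k}$ at generic $\Sigma$.*

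*Proof.* This space lies in the kernel. It has dimension $c$, because no nonzero skew matrix commutes with a symmetric matrix of simple spectrum. The second claim thus follows from the first by (1) and (P).

Let $\dot A$ be in the kernel. Then
$$\operatorname{tr}\big((A_i+A_j)^n(\dot A_i+\dot A_j)\big)=0\qquad(i\ne j,\ n=1,2).\tag{2}$$

*The case $n=1$.* Put $\gamma_{ij}=\langle A_i,\dot A_j\rangle+\langle\dot A_i,A_j\rangle$. Then $\gamma_{ij}=-(\gamma_{ii}+\gamma_{jj})/2$ for $i\ne j$. If $\sum\alpha_i=0$ and $\sum\alpha_iA_i=0$, we obtain
$$0=\sum_{i,j}\alpha_i\alpha_j\gamma_{ij}=2\sum_i\alpha_i^2\gamma_{ii}.$$
These $\alpha$ form a generic subspace of $\mathbb 1^\perp$ of dimension $N=K-b-1\ge b-1$.

We claim that the vectors $(\alpha_i^2)_i$ span $\mathbb R^K$. This condition is Zariski open, so one subspace suffices. Parametrize it by $K$ linear forms on $\mathbb R^N$: the $N$ forms $t_k$, any $b$ distinct forms $t_k+t_l$ with $k<l$, and minus the sum of all these. As $b\ge6$, we have $\binom N2>b$, so some monomial $t_kt_l$ occurs only in the square of the last form. The $K$ squares are therefore independent, which proves the claim.

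Hence $\gamma=0$. Since the $A_i$ span $\mathbb S^d$, it follows that $\dot A_i=LA_i$ for a skew-adjoint operator $L$ on $\mathbb S^d$.

*The case $n=2$.* Now (2) says that the cubic form $F(Z)=\langle Z^2,LZ\rangle$ vanishes at every $A_i+A_j$. This is a linear system in $L$ whose coefficients are polynomial in $A$. It suffices to find one $A$ for which its only solutions are $L=[T,\cdot\,]$.

Choose pairwise non-orthogonal unit vectors $u_1,\dots,u_b$ such that the $P_k=u_ku_k^T$ form a basis of $\mathbb S^d$. Let $A$ contain all the $P_k$ and all the $2P_k$. On the plane spanned by $P_k$ and $P_l$, the cubic $F$ vanishes in five distinct directions, hence identically. So its gradient
$$\nabla F(Z)=Z\,(LZ)+(LZ)\,Z-L(Z^2)$$
vanishes at each $P_k$. This gives $LP_k=u_kw_k^T+w_ku_k^T$ with $w_k=(LP_k)u_k$. Skew-adjointness of $L$ then reads
$$\langle u_k,u_l\rangle\big(\langle u_k,w_l\rangle+\langle w_k,u_l\rangle\big)=0\quad\text{for all }k,l.$$
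As the $u_k$ span $\mathbb R^d$, we get $w_k=Tu_k$ with $T$ skew. Thus $L=[T,\cdot\,]$. ∎

### A.3 Pairs of maps preserving $B$

**Lemma A3.** *Let $\varphi,\psi$ be Nash local diffeomorphisms from nonempty connected open subsets of $\mathbb S^d_{++}$ into $\mathbb S^d_{++}$. Suppose that $B(\varphi(x),\psi(y))=B(x,y)$ for all $x,y$. Then both maps are conjugation by one orthogonal matrix.*

*Proof.* Write the identity as
$$\tau-2\sum_ks_k=\tau'-2\sum_ks'_k,$$
where $\tau=\operatorname{tr}x+\operatorname{tr}y$ and primes refer to $(\varphi(x),\psi(y))$. Apply Lemma A1 with $\mathcal F$ consisting of the entries of $\varphi$ and $\psi$ and of $\sqrt{\det\varphi}$ and $\sqrt{\det\psi}$. The resulting loops act on the $s'_k$ by signed permutations that fix their product.

Let $\epsilon$ range over the sign vectors with product $1$. It follows that each of the $2^{d-1}$ distinct germs $\tau-2\sum\epsilon_ks_k$ is among the $2^{d-1}$ germs $\tau'-2\sum\epsilon_ks_k'$. The two lists therefore coincide. For $d\ge3$, the coordinates of a uniformly chosen $\epsilon$ are centered and uncorrelated. Comparing the means and variances of the two lists gives
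$$\operatorname{tr}x+\operatorname{tr}y=\operatorname{tr}\varphi(x)+\operatorname{tr}\psi(y),\qquad\langle x,y\rangle=\langle\varphi(x),\psi(y)\rangle.$$
By the second identity, $\varphi$ and $\psi$ are restrictions of linear maps $L$ and $L'$ with $L^*L'=\mathrm{id}$. By the first, the linear form $\operatorname{tr}Lx-\operatorname{tr}x$ is constant on an open set, hence zero. The same holds for $L'$. Thus $L^*$ and $L'^*$ fix $\mathrm{Id}$, and so do their inverses $L'$ and $L$.

By analyticity, $B(Lx,L'y)=B(x,y)$ on the convex set where $x,Lx,y,L'y$ are positive definite. This set contains $(\mathrm{Id},\mathrm{Id})$. Taking $y=\mathrm{Id}$ gives $\operatorname{tr}(Lx)^{1/2}=\operatorname{tr}x^{1/2}$. Expanding at $x=\mathrm{Id}+tZ$ gives $\operatorname{tr}(LZ)^n=\operatorname{tr}Z^n$ for all $n$.

So $L$ preserves spectra. In particular it is orthogonal, $L'=L$, and $L$ permutes the rank-one projections while preserving their inner products. By the real form of Wigner's theorem (Uhlhorn, 1963), such a permutation is conjugation by an orthogonal matrix. These projections span $\mathbb S^d$, which concludes the proof. ∎

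### A.4 A globally rigid graph with a large complement

Write the vertex set as $U\cup\{v_1,\dots,v_{K-2b}\}$ with $|U|=2b$. The vertices *earlier* than $v_k$ are those of $U\cup\{v_1,\dots,v_{k-1}\}$. Call a graph *admissible* if

- it has no edge inside $U$;
- $v_1$ has at most $c$ earlier neighbors;
- $v_k$ has at most $b+k-1$ earlier neighbors for $k\ge2$.

**Lemma A4.** *For $K\ge K_d$, there is an admissible graph that is globally rigid in $\mathbb R^d$. For $(d,K)=(3,18)$, there is an admissible graph with $48$ edges and two vertices $p,q\in U$ having the same three neighbors, such that deleting $p$ and $q$ leaves a rigid graph.*

*Proof.* By (R2), we can pass from $K$ to $K+1$ by adding a last vertex of degree $d+1$. So let $K\le K_d$. Put $x_k=v_k$ and $y_k=v_{d+k}$ for $1\le k\le d$, and let $X=\{x_k\}$ and $Y=\{y_k\}$.

*The case $d\ge4$.* Start on $X\cup Y$ with the cycle $x_1,y_2,y_1,y_3,\dots,y_d,x_1$, and join each of $x_2,\dots,x_d$ to all other vertices. This graph arises from the complete graph on $d+2$ vertices by splitting edges of the cycle, so it is globally rigid.

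Exactly $(d-1)(d+1)+(d+1)=2b$ of its edges do not lie inside $\{x_2,\dots,x_d\}$. We split them all, and the new vertices form $U$.

- For each $t\ge2$, use $t-1$ new vertices with neighborhood $X\cup\{y_t\}$, making $c$ in total. One splits $x_1y_2$ and one splits $x_1y_d$. Since $c-2\ge d-1$, others can split all the edges $x_1x_k$. Each remaining one splits a distinct edge $x_ky_t$ with $k\geq 2$, for its own $t$.
- Split each remaining edge $x_ky_t$ with the neighborhood $Y\cup\{x_k\}$.
- Split the $d-1$ cycle edges inside $Y$ with the neighborhoods $Y\cup\{x_2\},\dots,Y\cup\{x_d\}$.

The last two steps use $2b-c=b+d$ vertices. The result is globally rigid by (R2). The number of earlier neighbors is $c$ for $x_1$. It is at most $c+(d+1)+(k-2)=b+k-1$ for $x_k$, and it is $b+d+t-1$ for $y_t$. So the graph is admissible.

*The case $d=3$, $K=18$.* Start with the complete graph on $Y\cup\{x_2\}$. Join $x_3$ to $Y$, and join $x_1$ to $x_2,x_3,y_3$. Then make ten splits:

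| Edges split | Neighborhood of each new vertex |
|---|---|
| $x_2y_2$ | $X\cup\{y_2\}$ |
| $x_1y_3,\ x_2y_3$ | $X\cup\{y_3\}$ |
| $x_2y_1,\ y_1y_2,\ y_1y_3$ | $Y\cup\{x_2\}$ |
| $x_3y_1,\ x_3y_2,\ x_3y_3,\ y_2y_3$ | $Y\cup\{x_3\}$ |

This graph is rigid by (R1). Complete $U$ with $p$ and $q$, each joined to $Y$. The vertices $v_1,\dots,v_6$ have $3,7,8,9,10,11$ earlier neighbors. These are exactly the allowed values, and they sum to $48$.

*The case $d=3$, $K=19$.* Before splitting, join $v_7$ to all of $X\cup Y$. This seven-vertex graph arises from the complete graph on $Y\cup\{x_2,v_7\}$ by adding two vertices of degree four. Make the same ten splits, and join $p,q$ to $Y\cup\{v_7\}$. The result is globally rigid by (R2), and $v_7$ has $8\le12$ earlier neighbors. ∎

### A.5 Images of exceptional sets

**Lemma A5.** *Let $K\ge d^2$, and let $Z\subset\mathcal C$ be semialgebraic, nowhere dense and $\mathcal G$-invariant. Then $\dim\Phi(Z)<r$.*

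*Proof.* On the part of $Z$ with finite stabilizers, the fibers of $\Phi$ contain orbits of dimension $d^2$. The image of this part thus has dimension at most $KD-1-d^2$.

A nonzero element of the Lie algebra of $\mathcal G$ acts on $\mathbb R^d\times\mathbb S^d$ as a nonzero affine vector field with skew-adjoint linear part. Its zero set is empty or has codimension at least two. The configurations with infinite stabilizer therefore form a set of dimension at most $(d^2-1)+K(D-2)<r$. ∎

## B Proofs of the theoretical results

### B.1 Proof of Theorem 2

**Lemma B1.** *Let $K\ge2b$. The families $(d\ell_e)$ and $(dB_e)$ have generic rank $\min\{\binom K2,Kb-c\}$. The family $(d\Phi_e)$ has generic rank $\min\{\binom K2,r\}$.*

*Proof.* By invariance, $Kb-c$ and $r$ are upper bounds. Suppose that one of the three families is generically dependent, with generic rank $\rho$. We show that it attains its upper bound.

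Some row can be deleted without lowering the generic rank. By symmetry under relabeling, any row $e$ can. The minors of size $\rho+1$ vanish identically. By (P), they still vanish when row $e$ is replaced by any of its continuations. At a generic point, all these continuations therefore belong to the span $W$ of the family.

For $\ell$, this gives $d(\lambda_{e,k}+\lambda_{e,l})\in W$ for all $k\ne l$. For $B$ and $\Phi$, taking differences gives $d(s_{e,k}+s_{e,l})\in W$. Since $d\ge3$, the space $W$ contains all the $d\lambda_{e,k}$, respectively all the $ds_{e,k}$.

Lemma A2 now settles $\ell$ and $B$. For $\Phi$, it shows that any $(\dot m,\dot\Sigma)$ in the kernel has $\dot\Sigma_i=[T,\Sigma_i]$. Then $dB(\dot\Sigma)=0$, so $dE(\dot m)=0$, and $\dot m$ is an infinitesimal rigid motion. The rank is $r$. ∎

*Proof of Theorem 2.* The function $f(K)=KD-d^2-\binom K2$ is concave, with
$$f(2)=f(2D-1)=3d-1,\qquad f(2D)=-\tfrac12d(d-3),\qquad f(2D+1)=-d^2.\tag{3}$$
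Lemma B1 gives the theorem for $K\ge2b$. At $K=2b$ the rows are independent, so they are also independent for smaller $K$, where $f(K)>0$. By (3), for $K\ge2$ we have $f(K)<0$ exactly when $K\ge K_d$. ∎

### B.2 Proof of Proposition 3

**Lemma B2.** *Let $K>2b$. The complement of an admissible graph contains a graph $H$ with $Kb-c$ edges such that the $d\ell_e$, $e\in H$, are generically independent.*

*Proof.* By admissibility, we can let $H$ contain all pairs in $U$, join $v_1$ to exactly $b+d$ vertices of $U$, and join each later $v_k$ to exactly $b$ earlier vertices. This makes $Kb-c$ edges.

By Lemma B1, the rows inside $U$ are independent, and the rank on $U\cup\{v_1\}$ is
$$(2b+1)b-c=\tbinom{2b}2+b+d.$$
So some $b+d$ edges at $v_1$ complete the rows inside $U$ to a basis. By symmetry, any $b+d$ of them do.

The gradient of $\ell_{jv}$ with respect to $A_v$ is the projection onto the top two eigenvectors of $A_j+A_v$. For different $j$, these projections can be prescribed independently. Rank-two projections span $\mathbb S^d$ because $d\ge3$, so $b$ of these gradients are generically independent. Adding $v_2,v_3,\dots$ in turn therefore preserves independence. ∎

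*Proof of Proposition 3.* Take $G$ from Lemma A4 and $H$ from Lemma B2. Changing two signs on each edge of $H$ replaces $B$ and $\Phi$ by
$$B^H_e=B_e+4(s_{e,1}+s_{e,2})\mathbb 1_{e\in H},\qquad\Phi^H=E+B^H.$$
Fix generic $m$ and $A$. By (1), $d\Phi^H(m,\mathrm{Id}+\varepsilon A)$ converges to the matrix $M_0$ with rows
$$\big(dE_e(m),\ 2\,\mathbb 1_{e\in H}\,d\ell_e(A)\big).\tag{4}$$
The rows in $G$ have zero second block and rank $Kd-b$. The rows in $H$ have independent second blocks. Hence $M_0$ has a nonzero minor $\delta$ of size $(Kd-b)+(Kb-c)=r$. By (R3), $dE_G(m)$ has a stress $\xi_0$ with $\operatorname{rank}\Omega(\xi_0)=K-d-1$. Extended by zero, it is a stress of $M_0$.

For a matrix $M$ of the same size, define $\xi(M)$ as follows. Outside the rows of $\delta$, set $\xi(M)=\delta(M)\xi_0$. On those rows, use Cramer's rule to make $\xi(M)$ orthogonal to the columns of $\delta$. Then $\xi(M)$ is polynomial in $M$, and $\xi(M_0)=\delta(M_0)\xi_0$. It is a stress of $M$ whenever $\delta(M)\ne0$ and $\operatorname{rank}M=r$.

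Let $R(M)$ be the product of $\delta(M)$ with a minor of size $K-d-1$ of $\Omega(\xi(M))$ that is nonzero at $M_0$. Then $R(d\Phi^H)\ne0$ for small $\varepsilon$. By (P), $R(d\Phi)$ cannot vanish on an open set. Since $d\Phi$ has generic rank $r$, it generically has a stress with $\operatorname{rank}\Omega\ge K-d-1$. Equality holds because this is also a stress of $dE(m)$. ∎

### B.3 Proof of Theorem 4(1)

By Lemma B1 and Proposition 3, there is a dense, open, $\mathcal G$-invariant semialgebraic set $\mathcal O$ of nondegenerate configurations on which the following hold.

- **(a)** The components are distinct, the means affinely span $\mathbb R^d$, and $\Sigma_1$ has simple spectrum.
- **(b)** $d\Phi$ has rank $r$, and its kernel is the tangent space to the orbit.
- **(c)** For every $i$, the variations of $(\Sigma_j)_{j\ne i}$ annihilating all $dB_e$ with $i\notin e$ are the $([T,\Sigma_j])_{j\ne i}$ with $T$ skew. Here we use $K-1\ge2b+1$.
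- **(d)** $d\Phi$ has a stress with $\operatorname{rank}\Omega=K-d-1$.

By Section 2.1, it suffices to show that generic $z$ satisfies
$$z'\in\mathcal C,\ \ \Phi(z')=\Phi(z)\quad\Longrightarrow\quad z'\in\mathcal Gz.\tag{5}$$
The set where (5) fails is semialgebraic. Suppose that it has an interior point. By Lemma A5 and (b), generic $z$ has $\Phi(z)\notin\Phi(\mathcal C\setminus\mathcal O)$. Semialgebraic choice then gives a Nash map $z\mapsto z'=(m',\Sigma')\in\mathcal O$, defined on a product of balls in $\mathcal O$, with $\Phi(z')=\Phi(z)$ and $z'\notin\mathcal Gz$.

*Step 1: the means are affinely equivalent.* By the chain rule, $\operatorname{im}d\Phi(z)\subset\operatorname{im}d\Phi(z')$, and (b) gives equality. So the stress in (d) at $z$ is also a stress at $z'$, and $\Omega$ annihilates the coordinate vectors of $m'$. The kernel of $\Omega$ is spanned by $\mathbb 1$ and the coordinate vectors of $m$. Thus $m'$ is an affine image of $m$, under a map that is invertible by (a). It follows that
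$$\operatorname{im}dE(m')=\operatorname{im}dE(m).$$

*Step 2: means and covariances separate.* Fix $\Sigma$ and vary $m$. The derivative of $\Phi(z')=\Phi(z)$ lies in $\operatorname{im}dE(m')$. By (b), the derivative of $z'$ is then the sum of a variation of the means alone and a vector tangent to the orbit. Both annihilate $dB$. Hence
$$\beta=B(\Sigma')-B(\Sigma)=E(m)-E(m')$$
does not depend on $m$.

Put $\beta_{ii}=0$ and $\Gamma_{ij}=(\beta_{iK}+\beta_{jK}-\beta_{ij})/2$ for $i,j<K$. Let $N$ be the $(K-1)\times d$ matrix with rows $m_i-m_K$. Then $NN^T-\Gamma$ is the Gram matrix of the $m'_i-m'_K$, so it has rank at most $d$. This holds for an open set of $N$, hence for all $N$.

Taking $N=0$ gives $\operatorname{rank}\Gamma\le d$. As $K-1\ge2d$, we can choose $N$ of rank $d$ whose range meets that of $\Gamma$ trivially. Then $NN^T-\Gamma$ has rank $d+\operatorname{rank}\Gamma$, so $\Gamma=0$ and $\beta=0$. Thus $m'$ is congruent to $m$, and $B(\Sigma')=B(\Sigma)$.

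*Step 3: the covariances are conjugate.* Fix $m$ and $\Sigma_1$, and vary the other covariances. When only $\Sigma_i$ varies, the distances not involving $i$ are constant. By (c), the derivative of $(\Sigma'_j)_{j\ne i}$ has the form $([T,\Sigma_j'])_{j\ne i}$. In particular, the spectrum of $\Sigma'_1$ is constant.

Shrink the balls and conjugate $\Sigma'$ by an orthogonal matrix that is a Nash function of $\Sigma$, so that $\Sigma_1'$ becomes constant. Then $T$ commutes with $\Sigma_1'$, and (a) gives $T=0$. Consequently
$$\Sigma'_j=\varphi_j(\Sigma_j)\qquad(j\ge2).$$
Each $\varphi_j$ is a local diffeomorphism. Indeed, if $d\varphi_j(V)=0$, then the variation $V$ of $\Sigma_j$ alone annihilates $dB$ at $\Sigma$. By (c) and (a), $V=0$.

Lemma A3 applies to each pair $(\varphi_i,\varphi_j)$. It shows that all the $\varphi_j$ are conjugation by the same orthogonal matrix $Q$. Finally, $B(Q^T\Sigma_1'Q,y)=B(\Sigma_1,y)$ for $y$ in an open set, hence for all $y\in\mathbb S^d_{++}$. Taking $y=\Sigma_1$ gives $\Sigma_1'=Q\Sigma_1Q^T$. So $z'\in\mathcal Gz$, a contradiction. ∎

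### B.4 Proof of Theorem 4(2)–(4)

*Proof of (2).* For $K=1$, all Gaussians are at distance zero from each other. Let $2\le K<2D$. Near a generic $z$, the fiber of $\Phi$ is a manifold of dimension $d^2+f(K)$, which exceeds $d^2$ by (3). It cannot be covered by countably many orbits and their relabelings. Giving its points the weights $a$ proves the claim.

*Proof of (3).* Here $\binom K2=r=153$. Take $G,p,q,Y$ from Lemma A4 and $H$ from Lemma B2. Since $48+105=153$, the graph $H$ is the complement of $G$. For $\varepsilon>0$ and $w_j\in\mathbb R^2$, define $m=\sqrt\varepsilon\,\hat m$ by
$$\hat m_p=-\hat m_q=(1,0,0),\qquad\hat m_j=\Big(\frac{B_{jp}(\Sigma)-B_{jq}(\Sigma)}{4\varepsilon},\ w_j\Big)\quad(j\ne p,q).$$
Then $\Phi_{jp}(m,\Sigma)=\Phi_{jq}(m,\Sigma)$ for all $j\ne p,q$.

We claim that $d\Phi(m,\Sigma)$ is onto for some $\varepsilon,w$ and generic $\Sigma$. Replacing $m$ by $\hat m$ only rescales columns. If the claim fails, then by (P) the maximal minors still vanish when $B$ is replaced by $B^H$, both in $\Phi$ and in the definition of $\hat m$. Put $\Sigma=\mathrm{Id}+\varepsilon A$ and let $\varepsilon\to0$. By (1), the Jacobian tends to the matrix (4), evaluated at the means
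$$\hat m_j=(0,w_j)\quad(j\in Y),\qquad\hat m_j=\big(\tfrac12(\ell_{jp}-\ell_{jq}),\,w_j\big)\quad(j\notin Y\cup\{p,q\}).$$

The gradient of $\ell_{jp}-\ell_{jq}$ with respect to $A_j$ is a difference of two projections, and is generically nonzero. So as $w$ and generic $A$ vary, $(\hat m_j)_{j\ne p,q}$ covers an open subset of the configurations that place $Y$ in the plane $\{0\}\times\mathbb R^2$. Every configuration is congruent to one that places $Y$ in this plane. We may therefore choose $w$ and $A$ so that

- the $d\ell_e$, $e\in H$, are independent;
- the rows $dE_e$ of the rigid graph $G-p-q$ have rank $42$;
- the points of $Y$ are not collinear.

The points $\hat m_p$ and $\hat m_q$ lie off the plane, so $dE_G$ has rank $48$. Thus (4) has rank $153$. This contradiction proves the claim.

Choose such a $z=(m,\Sigma)$ with distinct components and $\operatorname{tr}\Sigma_p\ne\operatorname{tr}\Sigma_q$. Let $z^\sharp$ be obtained by exchanging the components $p$ and $q$. Then $\Phi(z^\sharp)=\Phi(z)$, and $\Phi$ is a submersion at $z^\sharp$ too. Every configuration near $z$ therefore has the same distances as some configuration near $z^\sharp$, whose $p$-th covariance has a different trace. If the weights are distinct, an element of $\mathcal G$ relating the two mixtures must preserve the labels. This is impossible, since $\mathcal G$ preserves traces.

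*Proof of (4).* For $d=1$, adding the same positive constant to all standard deviations preserves $\Phi$.

For $d=2$, we use the hemisphere model of Hübner (1992). Write
$$\Sigma=\frac\tau2\begin{pmatrix}1+n_1&n_2\\n_2&1-n_1\end{pmatrix},\qquad n_3=\frac{2\sqrt{\det\Sigma}}\tau,$$
so that $n=(n_1,n_2,n_3)$ is a unit vector with $n_3>0$. In dimension two, $(s_1+s_2)^2=\operatorname{tr}(\Sigma\Sigma')+2\sqrt{\det\Sigma\det\Sigma'}$. Hence
$$B(\Sigma,\Sigma')=\tau+\tau'-\sqrt{2\tau\tau'(1+\langle n,n'\rangle)}.$$
A small rotation of $\mathbb R^3$, applied to the vectors $n$ of all components, keeps them in the open hemisphere and preserves $\Phi$.

In both cases, $\det\Sigma_1$ takes uncountably many values along these deformations. On the other hand, $\mathcal G$ preserves the finite set of determinants of a mixture. ∎

### B.5 Proof of Corollary 5

Below, $C$ denotes constants depending only on $\mu$. The semialgebraic set $\Phi(\mathcal C)$ has dimension $r$. It is therefore an $r$-dimensional manifold near each of its points outside a subset of smaller dimension. For generic $z$, it follows that $\Phi$ maps a neighborhood of $z$ submersively onto a neighborhood of $\Phi(z)$ in $\Phi(\mathcal C)$, and that (5) holds throughout this neighborhood of $z$. Using a local section of $\Phi$, we see that every $z'\in\mathcal C$ with $\Phi(z')$ close to $\Phi(z)$ admits $g\in\mathcal G$ with
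$$\|gz'-z\|\le C\|\Phi(z')-\Phi(z)\|.\tag{6}$$

Let $\theta=MGW_2(\mu,\nu)$ and let $\omega$ be an optimal coupling. For each $i$, choose $j(i)$ with $\omega_{i,j(i)}\ge a_i/K$. Keeping one term of the objective gives
$$\big|W_2^2(\mu_i,\mu_k)-W_2^2(\nu_{j(i)},\nu_{j(k)})\big|\le\frac{K\theta}{\min_la_l}.$$
For small $\theta$, the map $j$ is therefore injective. So $\nu$ has exactly $K$ components, and we may relabel them so that $j(i)=i$. By (6), some $g\in\mathcal G$ satisfies $W_2(\mu_i,g\nu_i)\le C\theta$ for all $i$.

For $i\ne k$, another term of the objective gives $W_2^4(\mu_i,\mu_k)\,\omega_{ik}\omega_{kk}\le\theta^2$, so $\omega_{ik}\le C\theta^2$. Hence
$$MW_2^2(\mu,g\nu)\le\sum_{i,k}\omega_{ik}W_2^2(\mu_i,g\nu_k)\le C\theta^2.$$
Every $g\in\mathcal G$ is a map $\nu\mapsto\nu^Q$ followed by a Euclidean isometry, which concludes the proof. ∎
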